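# Bottom-Up Identification of Read-Once Functions with Relevance Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A read-once function is computed by a formula over $\{\wedge,\vee,\neg\}$ without repeated variables. Chistikov proved that such a function of $n$ variables can be identified with one membership query and $O(n\log^2 n)$ queries that count the relevant variables of a projection. We give a short, self-contained proof of this theorem, with the better bound $n\lceil\log_2 n\rceil+6n$. The algorithm finds the gates of the formula in order of size and never revises a gate it has found. It also yields Chistikov's $O(n^2)$ bound for yes–no relevance queries. As a supplement, we combine it with a known algorithm for learning partitions and reduce the number of counting queries to $O(n)$, which is optimal.

**Keywords:** read-once function, relevant variable, exact learning, query complexity.

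## 1 Introduction

Let $f$ be an unknown *read-once* function of the variables $x_1,\dots,x_n$, that is, a constant or a function computed by a formula over $\{\wedge,\vee,\neg\}$ in which each variable occurs at most once. The task is to find a formula for $f$. A *membership query* (MQ) returns the value of $f$ at a chosen point. In the model of Chistikov [4], the learner may also fix some variables by a partial assignment $p$ and ask about the resulting projection $f_p$:

- (RQ) a *relevance query* tells whether $f_p$ depends on a chosen variable;
- (CRQ) a *counting relevance query* returns the number of variables on which $f_p$ depends.

The main theorem of [4] states that a deterministic polynomial-time algorithm identifies $f$ with one MQ and $O(n\log^2 n)$ CRQs. We prove it with $n\lceil\log_2 n\rceil+6n$ CRQs (Theorem 2). On the way we obtain the other theorem of [4], that one MQ and $O(n^2)$ RQs suffice (Theorem 1). These proofs use no outside results and are complete by the end of Section 5. Section 6 is a supplement. It uses a theorem of Chakrabarty and Liao [3] to reach $O(n)$ CRQs (Theorem 3), which matches the lower bound $\Omega(n)$ noted in [4].

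Quadratic algorithms are known in several related models. Angluin, Hellerstein and Karpinski [2] learn monotone read-once functions with $O(n^2)$ MQs. Voronenko [6] learns arbitrary ones with $O(n^2)$ queries for the number of ones of a projection; see also [7]. He eliminates the variables one at a time and then inserts them back into the formula tree. The counting algorithm of [4] follows the same plan, and we know of no other proof of its bound. Its difficulty is that an insertion can split an existing gate. One has to locate that gate, determine how its children are divided, and amortize the cost of all the splits.

Our proof has no insertions and hence none of these three steps. Once a subformula is known, a single query gives the number of leaves below its parent. We process the nodes in increasing order of this number. Among nodes with the same number, a complete set of siblings can be detected by one query and extracted by binary search. It then becomes a gate of the final tree.

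Several ingredients come from earlier work. The distinction between the two values of a variable, only one of which keeps all other variables relevant, goes back to Subbotovskaya [5]. Chistikov [4] already reads the size of a leaf's parent from a counting query and compares the drop in the count with the number of assigned variables. His quadratic algorithm also merges sibling leaves. Growing a set until it contains a hidden subset and then finding that subset by halving is a standard method of combinatorial search; for related procedures see [1] and [3, Section 3.1].

## 2 Preliminaries

A variable is *relevant* to a function $g$ if changing it alone changes the value of $g$ at some point. We write $R(g)$ for the set of relevant variables and put $r(g)=|R(g)|$. A projection $f_p$ is regarded as a function of all the variables, those assigned by $p$ being irrelevant. An irrelevant variable stays irrelevant when more variables are fixed.

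Since $x\in R(f)$ if and only if $r(f_{x\leftarrow0})<r(f)$, the set $R(f)$ can be found with $n+1$ CRQs, or directly with $n$ RQs. We fix all other variables to $0$. If at most one variable remains, one MQ identifies $f$. Apart from counting these initial queries, we therefore assume that $X=R(f)$ consists of all $n$ variables and that $n\ge2$.

Take a read-once formula for $f$, push the negations to the variables, and merge adjacent gates of the same type. This gives a rooted tree $T$ whose leaves are literals of distinct variables. Its internal nodes, or *gates*, have at least two children each, and the labels $\wedge$ and $\vee$ alternate along every path. Thus $T$ has at most $n-1$ gates. By induction on the formula, any read-once formula without constants depends on all the variables occurring in it.

For a node $v$, let $X(v)$ be the set of variables in its subtree, let $l(v)=|X(v)|$, and let $\operatorname{anc}(v)$ be its parent. The set of all children of a gate is called the *family* of that gate. Families are pairwise disjoint.

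The *neutral value* of a non-root node $v$ is $1$ if its parent is $\wedge$ and $0$ if its parent is $\vee$. The opposite value is *controlling*. A child with the neutral value can be dropped from its parent, while a child with the controlling value forces the parent to take that value.

Let $\nu(v)$ be the assignment to $X(v)$ that sets every literal in the subtree of $v$ to the neutral value of $v$, and let $\bar\nu(v)$ be its bitwise complement. Then $v$ takes its neutral value under $\nu(v)$ and its controlling value under $\bar\nu(v)$.

An *antichain* is a set $U$ of non-root nodes with pairwise disjoint sets $X(u)$. We write $X(U)$, $\nu(U)$ and $\bar\nu(U)$ for the corresponding unions over $u\in U$, and put $l(U)=|X(U)|$. Because labels alternate, a non-root gate $v$ with family $F$ satisfies

$$\nu(v)=\bar\nu(F). \tag{1}$$

## 3 Relevance queries: bottom-up algorithm

We use one algorithm for both types of queries. It rests on the effect of neutral and controlling assignments.

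**Claim 1.**

*(a) If an antichain $U$ contains no family, then $R(f_{\nu(U)})=X\setminus X(U)$.*

*(b) For every non-root node $v$, we have $R(f_{\bar\nu(v)})=X\setminus X(\operatorname{anc}(v))$.*

*Proof.* (a) Under $\nu(U)$ the subtrees rooted in $U$ can be dropped. Every remaining gate keeps at least one child. What is left is a read-once formula without constants on the variables $X\setminus X(U)$.

(b) The assignment makes $a=\operatorname{anc}(v)$ constant. If $a$ is the root, we are done. Otherwise this constant is the neutral value of $a$, by alternation. Hence $f_{\bar\nu(v)}=f_{\nu(a)}$, and (a) applies to $\{a\}$. ∎

Divide the non-root nodes into *layers*

$$Z_m=\{v \mid l(\operatorname{anc}(v))=m\},\qquad m=2,\dots,n.$$

Since $l$ strictly increases towards the root, distinct gates with $m$ leaves have disjoint subtrees. So $Z_m$ is an antichain, and it is the union of the families of these gates. In particular, $Z_n$ is the family of the root. By Claim 1(b), a node $v$ lies in the layer with index

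$$n-r(f_{\bar\nu(v)}). \tag{2}$$

The algorithm is shown in Fig. 1. For each node it stores the children, the set $X(v)$ and the assignment $\nu(v)$. Labels are not needed until the last step.

> **Fig. 1.** Algorithm $\mathcal B$: building the tree from the leaves
>
> 1. Remove the irrelevant variables as in Section 2.
> 2. For each variable $x$, find $r(f_{x\leftarrow0})$ and $r(f_{x\leftarrow1})$. Create the leaf $x$, let $\nu(x)$ be the assignment giving $n-1$, and place $x$ in its layer by (2).
> 3. For $m=2,\dots,n-1$:
>    - (a) Split $Z_m$ into families.
>    - (b) For each family $F$, create a gate $v$ with children $F$ and put $\nu(v)=\bar\nu(F)$. Find $r(f_{\bar\nu(v)})$ and place $v$ in its layer by (2).
> 4. Create the root with children $Z_n$. Make an MQ at the point $\nu(Z_n)$, and label the root $\wedge$ if the answer is $1$ and $\vee$ otherwise. Label the other gates by alternation. Give each leaf $x$ the literal that takes the neutral value under $\nu(x)$.

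**Lemma 1.** *If step 3a is performed correctly, then $\mathcal B$ outputs $T$. Steps 2 and 3b need at most $3n-2$ values of $r$.*

*Proof.* By Claim 1, the assignment $\nu(x)$ leaves $n-1$ relevant variables and $\bar\nu(x)$ leaves at most $n-2$. So step 2 is correct.

Suppose that before iteration $m$ all nodes with fewer than $m$ leaves have been created, with the correct assignments and layers. These include all members of $Z_m$. The iteration therefore creates exactly the gates with $m$ leaves, and their assignments and layers are correct by (1) and (2).

By induction, step 4 completes the unlabeled tree. At the point $\nu(Z_n)$ all children of the root take their neutral value, so $f$ takes that value too. This determines the label of the root, and with it all other labels.

Two values of $r$ are needed for each leaf, and one for each of the at most $n-2$ non-root gates. ∎

**Theorem 1.** *A deterministic polynomial-time algorithm identifies any read-once function of $n$ variables with one MQ and at most $3n^2$ RQs.*

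*Proof.* Obtain each value $r(f_p)$ by finding the whole set $R(f_p)$ with $n$ RQs. By Claim 1(b), we then know $X(\operatorname{anc}(v))$ for each node $v$ placed in a layer. Two nodes are siblings exactly when these sets coincide, so step 3a needs no queries. The total is at most $n+n(3n-2)\le3n^2$. ∎

*Remark.* By De Morgan's laws, the two possible outcomes of step 4 compute $f$ and $\bar f$. So, as in [4], any given sample $\langle\alpha,f(\alpha)\rangle$ can replace the MQ. This holds for all three of our theorems.

## 4 Counting queries: main bounds

With counting queries each value of $r$ costs one query, and only step 3a remains to be implemented. The following lemma is proved in Section 5.

**Lemma 2.** *For $m<n$, the layer $Z_m$ can be split into families deterministically in polynomial time, with at most $|F|+(|F|-1)\lceil\log_2 n\rceil$ CRQs for each family $F\subseteq Z_m$.*

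**Theorem 2.** *A deterministic polynomial-time algorithm identifies any read-once function of $n$ variables with one MQ and at most $n\lceil\log_2 n\rceil+6n$ CRQs.*

*Proof.* Run $\mathcal B$, using Lemma 2 for step 3a. The output is correct by Lemma 1. Summing over all families of a tree with $n$ leaves gives $\sum(|F|-1)=n-1$ and $\sum|F|\le2n-2$. Including step 1, the number of CRQs is at most

$$(n+1)+(3n-2)+(2n-2)+(n-1)\lceil\log_2 n\rceil\le n\lceil\log_2 n\rceil+6n. \qquad ∎$$

The logarithmic factor can be removed by a different implementation of step 3a, given in Section 6.

**Lemma 3.** *For $m<n$, the layer $Z_m$ can be split into families deterministically in polynomial time with $O(|Z_m|)$ CRQs.*

**Theorem 3.** *A deterministic polynomial-time algorithm identifies any read-once function of $n$ variables with one MQ and $O(n)$ CRQs.*

*Proof.* Combine Lemmas 1 and 3 with $\sum_m|Z_m|\le2n-2$. ∎

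## 5 Proof of Lemma 2

By Claim 1(a), if $U$ contains no family, then $\nu(U)$ makes only the assigned variables irrelevant. We need a partial converse.

**Claim 2.** *Suppose that an antichain $U$ contains exactly one family $F$, that the gate $v$ of this family is not the root, and that no sibling of $v$ is in $U$. Then $r(f_{\nu(U)})<n-l(U)$.*

*Proof.* Take a sibling $w$ of $v$. Walk down from $w$ to a leaf $y$, always choosing a child outside $U$. This is possible because $v$ is the only gate with all its children in $U$. No node of the walk is in $U$. No proper ancestor of $w$ is in $U$ either, since it lies above $F\subseteq U$. Hence $y\notin X(U)$.

By (1), the assignment $\nu(U)$ extends $\nu(F)=\bar\nu(v)$. As $y\in X(\operatorname{anc}(v))$, Claim 1(b) shows that $y$ is irrelevant to $f_{\nu(U)}$, in addition to the $l(U)$ assigned variables. ∎

Fix $m<n$. A gate with $m$ leaves is not the root, and its siblings lie in a layer with index greater than $m$. Claims 1(a) and 2 therefore give a one-query test: *if $U\subseteq Z_m$ contains at most one family, then*

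$$U\text{ contains a family}\iff r(f_{\nu(U)})<n-l(U). \tag{3}$$

The subroutine in Fig. 2 makes no queries other than this test.

> **Fig. 2.** Splitting the layer $Z_m$ into families
>
> Start with $U=\emptyset$. For each $z\in Z_m$ in turn:
>
> 1. Add $z$ to $U$ and test $U$. If it contains no family, go to the next $z$.
> 2. Otherwise find the family $F\subseteq U$ by binary search, output it, and remove it from $U$.

Between iterations, $U$ contains no family. Adding $z$ can complete only the family to which $z$ belongs. So (3) is valid for $U$ and all its subsets, and step 2 restores the invariant. At the end, $U$ is a union of families that contains no family. It is thus empty, and every family has been output.

It remains to describe the search. Let $K$ be the set of members of $F$ found so far, initially $\{z\}$. We have $K=F$ exactly when $l(K)=m$. Until then, the set $C=U\setminus K$ meets $F$. A subset $S\subseteq C$ meets $F$ if and only if $U\setminus S$ contains no family. One test therefore lets us replace $C$ by a half of it that still meets $F$. After at most $\lceil\log_2 n\rceil$ tests, $C$ is a single new member of $F$.

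Each family $F$ thus costs $|F|$ tests in step 1 and at most $(|F|-1)\lceil\log_2 n\rceil$ tests in step 2. This proves Lemma 2, and with it Theorem 2. ∎

## 6 Proof of Lemma 3

This section is needed only for Theorem 3. A *rank query* to an unknown partition of a set takes a subset $S$ and returns the number of parts that meet $S$. We use the following result.

**Theorem (Chakrabarty and Liao [3, Theorem 1]).** *A deterministic polynomial-time algorithm finds an unknown partition of an $N$-element set with $O(N)$ rank queries.*

Fix $m<n$ and put $Z=Z_m$. For $S\subseteq Z$, let $\operatorname{anc}(S)$ be the antichain of parents of members of $S$. The rank of $S$ in the partition into families is $|\operatorname{anc}(S)|$. As in Claim 1(b),

$$f_{\bar\nu(S)}=f_{\nu(\operatorname{anc}(S))}. \tag{4}$$

Call $S$ *safe* if $\operatorname{anc}(S)$ contains no family. For safe $S$, the formula left in the proof of Claim 1(a) is nonempty, and

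$$r(f_{\bar\nu(S)})=n-m\,|\operatorname{anc}(S)|>0. \tag{5}$$

Subsets of a safe set are safe, so within a safe set one CRQ answers a rank query. Lemma 3 follows by applying the cited theorem to each of the two sets given by the next claim.

**Claim 3.** *With $O(|Z|)$ CRQs and in polynomial time, $Z$ can be divided into two safe sets, each a union of families.*

*Proof.* We choose one representative of each family, divide the representatives, and then place the remaining nodes.

*Choosing representatives.* Run the scan of Fig. 2, but in step 2 only move $z$ from $U$ to a set $Y$. Again $U$ contains no family between iterations. At the end, $Y$ consists of the last scanned member of each family, and $U=Z\setminus Y$.

*Ordering them.* For $z\in Y$, write $a(z)=\operatorname{anc}(\operatorname{anc}(z))$ and query $\rho(z)=r(f_{\nu(U\cup\{z\})})$. We claim that

$$\rho(z)=n-|X(U)\cup X(a(z))|.$$

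The assignment makes $a(z)$ constant, which settles the case where $a(z)$ is the root. Otherwise the projection equals $f_{\nu(U')}$, where the antichain $U'$ consists of $a(z)$ and the members of $U$ not below it. The siblings of $a(z)$ are outside $Z$, so $U'$ contains no family, and Claim 1(a) gives the formula.

Suppose that $a(z)$ lies strictly below $a(z')$. Take a child of $a(z')$ whose subtree does not contain $a(z)$. It is outside $U$ because $l(a(z'))>m$. Walking down from it through nodes outside $U$, as in Claim 2, we reach a variable of $X(a(z'))$ outside $X(U)\cup X(a(z))$. Thus $\rho(z)>\rho(z')$. Sort $Y$ by nonincreasing $\rho$. Then $z$ precedes $z'$ whenever $a(z)$ lies strictly below $a(z')$.

*Dividing them.* Start with $A=\emptyset$, scan $Y$ in this order, and add $z$ to $A$ if $S=A\cup\{z\}$ is safe. Here $|\operatorname{anc}(S)|=|S|$, so one query checks (5). We show that (5) fails if $S$ is unsafe, so that this query decides safety.

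Since $A$ is safe, for an unsafe $S$ the set $\operatorname{anc}(S)$ contains exactly one family, that of $a(z)$. If $a(z)$ is the root, the projection is constant and (5) fails. Otherwise no sibling of $a(z)$ is in $\operatorname{anc}(S)$. Such a sibling would be $\operatorname{anc}(z')$ for an earlier $z'$ with $a(z')=\operatorname{anc}(a(z))$, contrary to the order. Claim 2 and (4) now show that (5) fails.

The final set $A$ is safe. If $z$ was rejected, all children of $a(z)$ other than $\operatorname{anc}(z)$ are in $\operatorname{anc}(A)$. So $\operatorname{anc}(Y\setminus A)$ contains at most one child of each gate, and $Y\setminus A$ is safe as well.

*Placing the other nodes.* For $z\in Z$, we have $\operatorname{anc}(z)\in\operatorname{anc}(A)$ if and only if

$$r(f_{\bar\nu(A\cup\{z\})})=n-m|A|.$$

Indeed, if $\operatorname{anc}(z)\in\operatorname{anc}(A)$, the projection equals $f_{\bar\nu(A)}$ by (4). If not, the variables of $X(z)$ are relevant to $f_{\bar\nu(A)}$ by (4) and Claim 1(a), and fixing them lowers the count. This test divides $Z$ into two unions of families, with parent sets $\operatorname{anc}(A)$ and $\operatorname{anc}(Y\setminus A)$. Both are safe.

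Each of the four stages makes at most $|Z|$ queries. ∎

## 7 Conclusions

Building the gates in order of size reduces the identification of a read-once function to splitting each layer into families. With relevance queries this step is free. With counting queries, binary search gives $O(n\log n)$ queries in total, which proves and sharpens the $O(n\log^2 n)$ theorem of [4]. Replacing binary search by the algorithm of [3] gives $O(n)$ queries and $O(n\log n)$ answer bits, matching both information-theoretic lower bounds of [4].

The same upper bounds hold for queries that return the number of ones of a projection. A read-once function of $k\ge1$ variables, all of them relevant, has an odd number of ones [6], and each irrelevant variable doubles this number. One such query therefore answers a CRQ, and Theorem 3 improves the bound $O(n^2)$ of [6, Theorem 3] to $O(n)$.
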